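# Lifting the Cut Formulation of Vertex-Biconnectivity Augmentation: Tight Lasserre Bounds on Stars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ljubić proved that the undirected and the directed cut formulation of vertex-biconnectivity augmentation give the same LP bound. We ask how far the Lasserre hierarchy, applied to these formulations without further constraints, can raise that bound. Suppose that the graph to be augmented is a star with $n$ leaves. We show that both formulations keep a worst-case integrality gap of $2-o(1)$ at every level $d=o(n)$. For the undirected formulation on stars we determine the whole trade-off up to constants. The worst-case gap is $1+\Theta(\min\{1,n^2/d^2\})$ up to a level of order $n^{3/2}$, and $\Theta(n^{3/2})$ levels are necessary and sufficient for exactness. On stars this formulation is the classical cut formulation of the minimum spanning tree problem, so the same trade-off holds there. The upper bounds come from sum-of-squares derivations of partition inequalities, which apply to every block-cut tree.

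**Keywords:** biconnectivity augmentation; cut formulation; Lasserre hierarchy; integrality gap; partition inequalities

## 1 Lower Bounds for Vertex-Biconnectivity Augmentation

A network that must survive the failure of any one node is often obtained by adding connections to an existing network. Exact algorithms for this task depend on the quality of their lower bounds. It is therefore useful to know how much a given relaxation can be strengthened, and at what price.

**Definition 1. [V2AUG]** *We are given a connected graph $G_0=(V,E_0)$ and a set of further edges, called* links, *with costs $c_e>0$. Adding all links makes $G_0$ vertex-biconnected. The task is to find a cheapest set of links that does so. Its cost is denoted by $OPT$.*

The problem is NP-hard [6]. Ljubić [13] solves it by branch-and-cut-and-price on the block-cut tree of $G_0$. She compares an undirected cut formulation UCut with a directed formulation DCut, built on the orientations of Chimani et al. [3], and proves that their LP relaxations are equally strong. The integrality gap of this relaxation is known to approach 2 even when $G_0$ is a star. Grout et al. [7] study its strengthening by partition inequalities.

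The Lasserre hierarchy [11] strengthens any 0/1 formulation, and it refines the Sherali–Adams and Lovász–Schrijver hierarchies [12]. Cheriyan and Gao [2] use it to obtain the ratio $3/2+\varepsilon$ for unweighted edge-biconnectivity augmentation. They start from an LP with additional constraints and rely on the decomposition theorem of Karlin et al. [8].

On the negative side, Kurpisz et al. [9] give a polynomially solvable scheduling problem on which the hierarchy fails at a level proportional to the square root of the number of variables. The closest work on cut formulations that we know is [16, Appendix G], which concerns directed Steiner trees. It uses the moments of a distribution whose samples may violate cuts, as we do below. We know of no earlier tight bounds for the undirected cut formulation of V2AUG or of spanning trees.

**Our Contribution.** Consider all instances in which $G_0$ is a star with $n$ leaves. Let $\Gamma_U(n,d)$ be the supremum of the ratio between $OPT$ and the level-$d$ Lasserre bound of UCut, and define $\Gamma_D(n,d)$ in the same way for DCut. We prove the following, where $c_0$, $C_0$ and all hidden constants are positive and absolute.

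1. For $1\le d\le n/27$, both $\Gamma_U(n,d)$ and $\Gamma_D(n,d)$ are at least $2-O((d/n)^{2/3})$.
2. For large $n$ and $1\le d\le c_0n^{3/2}$,
$$\Gamma_U(n,d)=1+\Theta\big(\min\{1,\,n^2/d^2\}\big).$$
3. For $d\ge C_0n^{3/2}$, we have $\Gamma_U(n,d)=1$.

Thus orientation and $o(n)$ levels of lifting, even when combined, leave the worst-case factor 2 intact. Exactness for UCut needs a level much larger than $n-1$, the number of links in an optimal solution. The main new step is Lemma 5: a missing connection can be hidden among exponentially many cuts so that polynomials of degree $c_0n^{3/2}$ cannot locate it.

Chebyshev polynomials have been used before to bound Lasserre ranks from above, see Kurpisz et al. [10]. The products in Section 4 imitate repeated quantum search, in the spirit of Sherstov [14]. The exponent $3/2$ also governs the quantum query complexity of connectivity in the adjacency matrix model [5]. Our proofs use no quantum results.

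Section 2 fixes the formulations and the tools. Section 3 proves the lower bounds, and Section 4 the matching upper bounds.

## 2 Cut Formulations and Their Lifts

### 2.1 The Formulations

Let $T$ be the block-cut tree of $G_0$, with the links superimposed on it. We write $x(F)=\sum_{e\in F}x_e$ and $x_F=\prod_{e\in F}x_e$. UCut has a binary variable for each link and minimizes $\sum_e c_ex_e$ subject to

$$x(\delta_v(W))\ge1. \tag{1}$$

Here $v$ is a cut-vertex, $W$ is a union of some but not all components of $T-v$, and $\delta_v(W)$ is the set of links that avoid $v$ and have exactly one end in $W$.

If $G_0$ is a star, then $W$ ranges over the nonempty proper subsets of the leaves. The optimal augmentations are then the minimum spanning trees on the leaves.

We need DCut only for stars. It has binary variables $z_{ij}$ and $z_{ji}$ for each tree edge and each link $\{i,j\}$. An arc of a link has the cost of that link, and tree arcs are free. One leaf $r$ is the root. The constraints are

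$$z_{ij}+z_{ji}=1\ \text{ for tree edges},\qquad z_{ij}+z_{ji}\le1\ \text{ for links}, \tag{2}$$

$$z(\delta^-(S))\ge1,\quad z(\delta^+(S))\ge1\qquad \text{for }\emptyset\ne S\subseteq V\setminus\{r\}, \tag{3}$$

$$z(\delta^-_{\rm link}(S_1))+z(\delta^+_{\rm link}(S_2))\ge1. \tag{4}$$

In (4), only arcs of links are counted, and $S_1,S_2$ are nonempty sets of leaves avoiding $r$. We impose (4) for all such pairs, as in [13]. Our lower bound therefore also holds if it is imposed only for intersecting pairs.

### 2.2 The Lasserre Hierarchy

Polynomials in binary variables are identified with their multilinear reductions.

**Definition 2.** *A* level-$d$ solution *is a linear functional $L$ on polynomials of degree at most $2d+2$ such that $L[1]=1$,*

$$L[p^2]\ge0\ \text{ if }\deg p\le d+1,\qquad L[g\,p^2]\ge0\ \text{ if }\deg p\le d,$$

*for every constraint $g\ge0$ of the LP relaxation. The* level-$d$ bound *is the minimum of $L$ applied to the objective function.*

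In our lower bounds, $L$ is the expectation under a distribution on 0/1 vectors. Then $L[p^2]\ge 0$ is automatic, and so is $L[gp^2]\ge0$ for each constraint that all samples satisfy. Only the remaining constraints have to be checked.

A *grouped instance* is a star whose $n$ leaves are divided into groups. Every two leaves are joined by a link, of cost $1/(4n)$ within a group and of cost 1 otherwise. With $k$ groups we have $OPT\ge k-1$. All our examples are of this form.

### 2.3 Univariate Polynomials

We use three classical facts [1, 15].

* **Markov's inequalities.** If $\deg h\le r$, where $r\ge1$, and $H=\max_{[0,1]}|h|$, then $|h^{(j)}|/j!\le H(2r)^{2j}/(2j)!$ on $[0,1]$. In particular $|h'|\le2r^2H$, which gives $H\le4r^2\int_0^1|h|$.
* **Chebyshev's bound.** If $\deg h\le r$, then $\max_{[-3,3]}|h|\le6^r\max_{[-1,1]}|h|$.
* **The Markov–Lukács theorem.** If $h\ge0$ on $[a,b]$, where $a<b$, then $h=\sigma_0+(s-a)\sigma_1+(b-s)\sigma_2+(s-a)(b-s)\sigma_3$ with sums of squares $\sigma_i$. Each term has degree at most $\deg h$.

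**Lemma 1.** *For each $\Lambda\ge1$ there is a polynomial $\psi_\Lambda$ of degree at most $3\sqrt\Lambda$ with $\psi_\Lambda(0)=1$ and $0\le\psi_\Lambda(u)\le1/(1+u)$ on $[0,\Lambda]$.*

*Proof.* Put $r=\lceil\sqrt\Lambda\rceil$, substitute $u=\Lambda\sin^2\theta$, and let

$$\psi_\Lambda(u)=\cos^2(r\theta)\,\frac{\sin^2(r\theta)}{r^2\sin^2\theta}.$$

This is a polynomial in $u$ of degree $2r-1$, with value 1 at 0. We have $0\le\psi_\Lambda\le\cos^2(r\theta)$ and $u\psi_\Lambda\le\sin^2(r\theta)$. Adding the two upper bounds proves the claim. □

For $0<\tau\le1$, let $\omega_\tau$ be the probability measure on $[0,1]$ with density proportional to $(1+q/\tau)^{-3}$. The normalizing integral lies between $3\tau/8$ and $\tau/2$, and the mean is at most $\tau$. Put $\Psi_\tau(q)=\psi_{1/\tau}(q/\tau)^3$.

**Lemma 2.** *Let $D\ge\tau^{-1/2}$, and let $f$ be a polynomial of degree at most $2D$ that is nonnegative on $[0,1]$. Then $f\Psi_\tau$ has degree at most $11D$, and*

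$$\max_{[0,1]}f\Psi_\tau\le242\,D^2\tau\int f\,d\omega_\tau .$$

*Proof.* Lemma 1 gives the degree bound and $\int_0^1f\Psi_\tau\le\frac\tau2\int f\,d\omega_\tau$. Apply $H\le4r^2\int_0^1|h|$ with $r=11D$. □

Below, $R_q$ is a random subset of the ground set containing each element independently with probability $q$. Sets are identified with their incidence vectors. If $\deg p\le D$, then $\mathbb E[p(R_q)^2]$ is a polynomial in $q$ of degree at most $2D$.

## 3 Lower Bounds on the Integrality Gap

### 3.1 The Factor Two Survives Sublinear Levels

We first show that a large class of links can imitate a single fractional variable.

**Lemma 3.** *Let $M,d\ge1$ be integers and let $0\le\xi\le1$. There is a random subset $Y$ of an $M$-element set with $\mathbb E|Y|\le\xi+O(d^2/M)$ such that*

$$\mathbb E\big[(|Y|-\xi)\,p(Y)^2\big]\ge0\qquad\text{whenever }\deg p\le d.$$

*Proof.* Put $\lambda=M/d^2$. If $\lambda$ is below any fixed constant, a fixed one-element set will do. So assume that $\lambda$ is large.

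Let $\tau=1/d^2$, $f(q)=\mathbb E[p(R_q)^2]$ and $N=\int f\,d\omega_\tau$. Differentiating the binomial probabilities gives

$$J(q):=\mathbb E\big[(|R_q|-\xi)p(R_q)^2\big]=(qM-\xi)f(q)+q(1-q)f'(q). \tag{5}$$

Put $b=1/3000$. Markov's inequality gives $|\Psi_\tau'|\le162d^2$, so $\Psi_\tau\ge1/2$ on $[0,b\tau]$. By Lemma 2 and Markov's inequality for $f\Psi_\tau$, we have on this interval

$$f\le484N,\qquad |f'|\le Cd^2N,$$

with an absolute constant $C$. The point $q_0=\xi/M$ lies in the interval, so (5) yields

$$J(q_0)\ge-CN/\lambda. \tag{6}$$

The density $w$ of $\omega_\tau$ is at most $8/(3\tau)$. Hence $[0,b\tau]$ contributes at most $N/2$ to $\int f\,d\omega_\tau$, and so $\int qf\,d\omega_\tau\ge b\tau N/2$. Since $w$ is decreasing, $(q(1-q)w)'\le w$. Integration by parts now gives

$$\int J\,d\omega_\tau\ge\int(qM-2)f\,d\omega_\tau\ge(b\lambda/2-2)N\ge b\lambda N/4. \tag{7}$$

With probability $\eta=4C/(b\lambda^2)$ draw $q$ from $\omega_\tau$, and otherwise set $q=q_0$. Let $Y=R_q$. This distribution does not depend on $p$. The required inequality follows from (6) and (7), and $\mathbb E|Y|\le\xi+\eta\lambda=\xi+O(1/\lambda)$. □

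**Theorem 1.** *For $1\le d\le n/27$, both $\Gamma_U(n,d)$ and $\Gamma_D(n,d)$ are at least $2-O((d/n)^{2/3})$.*

*Proof.* Take a grouped instance with $k=\lfloor(n/d)^{2/3}\rfloor\ge9$ groups, each of size at least $g=\lfloor n/k\rfloor\ge3$. Arrange the groups cyclically.

In every group, always select a directed cycle through its leaves. Direct one tree edge of the group away from the center, and the others towards it. These fixed arcs form a strongly connected digraph.

Between each two consecutive groups choose two disjoint classes of $M=\lfloor g^2/2\rfloor$ links. Direct one class forwards and the other backwards. In each of the $2k$ classes, independently select a subset by Lemma 3 with $\xi=1/4$. All other variables are zero. Conditioning on the other classes shows that the number $s$ of selected links of any one class satisfies

$$\mathbb E[(s-1/4)p^2]\ge0 \tag{8}$$

for every polynomial $p$ of degree at most $d$ in all variables.

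Every sample satisfies (2) and (3). It also satisfies (4) if $S_1$ or $S_2$ splits a group. Otherwise at least two whole classes enter $S_1$, and at least two leave $S_2$. Adding the four corresponding inequalities (8) verifies the condition for (4).

For UCut, forget the directions. A cut that splits a group contains a fixed link. Any other cut contains four whole classes, and (8) applies again.

The expected cost is at most $1/4+2k(1/4+O(d^2k^2/n^2))=k/2+O(1)$, whereas $OPT\ge k-1$. The ratio is $2-O(1/k)$. □

### 3.2 A Gap at Superlinear Levels

To reach higher levels, we choose the violated cut at random from an exponentially large family. We need a bound on the weight that a polynomial can give to a rare event.

Call a random set $Z$ *$\kappa$-spread* if $\Pr[I\subseteq Z]\le\kappa^{|I|}$ for all $I$. For $p=\sum_Ip_Ix_I$, let $p^{\ge\ell}$ be the sum of the terms with $|I|\ge\ell$.

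**Lemma 4.** *Let $p$ have $m$ variables and degree at most $D$, where $D\ge\tau^{-1/2}$. Put $H=242D^2\tau\int\mathbb E[p(R_q)^2]\,d\omega_\tau(q)$. For every $\kappa$-spread $Z$ and every integer $\ell\ge0$,*

$$\mathbb E\big[p^{\ge\ell}(Z)^2\big]\le H\cdot10^{-4\ell}\exp\big(\kappa m/400+10^5D\sqrt\kappa\big).$$

*Proof.* Expand $p$ in the products $\prod_{e\in I}(x_e-q)$, which are orthogonal under the law of $R_q$. This gives $\mathbb E[p(R_q)^2]=\sum_jf_j(q)$, where

$$f_j(q)=(q(1-q))^j\sum_{|I|=j}\big(\partial_Ip(q,\dots,q)\big)^2 .$$

Each $f_j$ is nonnegative on $[0,1]$ and has degree at most $2D$. Hence $f_j\Psi_\tau\le H$ on $[0,1]$ by Lemma 2. The coefficient of $q^j$ in $f_j\Psi_\tau$ is $\sum_{|I|=j}p_I^2$. Markov's inequalities give

$$\sum_{|I|=j}p_I^2\le H\,\big((22D)^j/j!\big)^2. \tag{9}$$

Let $p^{=j}$ be the homogeneous part of degree $j$. Use $|p_Ip_{I'}|\le(p_I^2+p_{I'}^2)/2$, and group the sets $I'$ by $i=|I'\setminus I|$. Then

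$$\mathbb E[p^{=j}(Z)^2]\le\sum_{|I|=|I'|=j}p_I^2\,\kappa^{|I\cup I'|}\le\Big(\sum_{|I|=j}p_I^2\Big)\kappa^j\sum_{i=0}^j\binom ji\frac{(\kappa m)^i}{i!}.$$

Since $(\kappa m)^i/i!\le400^ie^{\kappa m/400}$, the last sum is at most $401^je^{\kappa m/400}$. By (9), the $L^2$-norm of $p^{=j}(Z)$ is therefore at most $\sqrt H\,e^{\kappa m/800}a^j/j!$, where $a=450D\sqrt\kappa$. The triangle inequality and $\sum_{j\ge\ell}a^j/j!\le100^{-\ell}e^{100a}$ complete the proof. □

Now let $A_1,B_1,\dots,A_k,B_k$ be disjoint sets of size $M\ge2$. Their union, of size $m=2kM$, is the ground set. Make the following choices independently:

* form $P$ by picking one uniformly random element from each $A_i\cup B_i$;
* draw $q$ from $\omega_\tau$, where $\tau=1/(2m)$, and then draw $R_q$.

Let $Y=P\cup R_q$. Then $\mathbb E|Y|\le k+1/2$.

**Lemma 5.** *There is an absolute constant $k_0$ with the following property. Let $k\ge k_0$, and let $B$ be a union that contains exactly one of $A_i,B_i$ for each $i$. If $\deg p\le10^{-8}k\sqrt M$, then*

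$$\mathbb E\big[(|Y\cap B|-1)\,p(Y)^2\big]\ge0 .$$

*Proof.* By symmetry, let $B=\bigcup_iB_i$. Put $N=\mathbb E[p(Y)^2]$. It suffices to prove

$$\mathbb E\big[p(Y)^2\,\mathbf 1\{|Y\cap B|\le1\}\big]\le N/2, \tag{10}$$

because $|Y\cap B|-1$ is at least $-1$ on this event and at least $1$ outside it. We prove the bound $N/2$ conditionally on every value of $q$.

Write $p_P(R)=p(P\cup R)$ and $N_P=\int\mathbb E[p_P(R_q)^2]\,d\omega_\tau(q)$. The average of $N_P$ over $P$ is $N$. Put $D=10^{-8}k\sqrt M$. For large $k$ we have $D\ge\tau^{-1/2}$ and $242D^2\tau\le k$. If $\kappa\ge1/M$, then $10^5D\sqrt\kappa\le\kappa m/2000$. For such $\kappa$, each fixed $P$ and each $\kappa$-spread $Z$, Lemma 4 therefore gives

$$\mathbb E\big[p_P^{\ge\ell}(Z)^2\big]\le kN_P\,10^{-4\ell}e^{0.003\kappa m}. \tag{11}$$

*Step 1: densities $q\ge1/M$.* The indicator in (10) is at most $2\cdot2^{-|R_q\cap B|}$. Weight the law of $R_q$ by $2^{-|R_q\cap B|}$. The resulting measure has mass $(1-q/2)^{m/2}\le e^{-qm/4}$. After normalization it is a product measure with marginals at most $q$, and is thus $q$-spread. Since $qm\ge2k$, inequality (11) with $\ell=0$ bounds the conditional expectation in (10) by

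$$2kN\,e^{-qm/4+0.003qm}\le2kN\,e^{-0.4k}.$$

For the remaining densities we use the randomness of $P$. For a family $g=(g_P)$ of polynomials, define the seminorm

$$\|g\|_u^2=\mathbb E\big[g_P(R_u)^2\,\mathbf 1\{|P\cap B|\le1\}\big].$$

We write $p$ also for the family $(p_P)$. Given $q$, the expectation in (10) is at most $\|p\|_q^2$.

*Step 2: a bound on $\|p\|_u$ for $1/M\le u\le2/M$.* The event $|P\cap B|\le1$ is the union of $k+1$ events of the form $P\subseteq\bigcup_iC_i$, with $C_i\in\{A_i,B_i\}$. Fix one of them.

Given $Y=P\cup R_u$, the set $P$ is uniform among all choices of one element from each $Y\cap(A_i\cup B_i)$. The conditional probability of our event is thus

$$\prod_i\frac{|Y\cap C_i|}{|Y\cap(A_i\cup B_i)|}\le\prod_i\rho_i,\qquad\text{where }\ \rho_i=\frac{|R_u\cap C_i|+1}{t_i+1},\quad t_i=|R_u\cap(A_i\cup B_i)|.$$

So the event contributes at most $\mathbb E[p_P(R_u)^2\prod_i\rho_i]$ to $\|p\|_u^2$. The $\rho_i$ are independent of each other and of $P$, and they are at most 1. Since $t_i$ is binomial, $\mathbb E[1/(t_i+1)]\le1/((2M+1)u)\le1/2$. Hence

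$$\mathbb E\rho_i=\tfrac12+\tfrac12\,\mathbb E[1/(t_i+1)]\in[\tfrac12,\tfrac34].$$

Weight the law of $R_u$ by $\prod_i\rho_i$. This measure has mass at most $(3/4)^k$. After normalization, its restrictions to the sets $A_i\cup B_i$ remain independent, and each has density at most 2 relative to its original law. It is therefore $(4/M)$-spread. With $\kappa m=8k$, inequality (11) gives

$$\|p\|_u^2\le(k+1)(3/4)^k\,kN\,e^{0.024k}\le(k+1)^2N\,e^{-0.26k}. \tag{12}$$

*Step 3: densities $q\le1/M$.* Let $\ell=\lceil k/25\rceil$ and $g_P=p_P-p_P^{\ge\ell}$. For all $u\le2/M$, the set $R_u$ is $(4/M)$-spread, so (11) gives

$$\|p-g\|_u^2\le kN\,10^{-4k/25}e^{0.024k}\le kN\,e^{-0.34k}. \tag{13}$$

The function $u\mapsto\|g\|_u^2$ is a polynomial of degree at most $2k/25$. Chebyshev's bound yields

$$\|g\|_q\le6^{k/25}\max_{1/M\le u\le2/M}\|g\|_u .$$

We have $6^{k/25}\le e^{0.072k}$. With (12), (13) and the triangle inequality, this gives

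$$\|p\|_q\le3(k+1)\sqrt N\,e^{-0.058k}.$$

For large $k$, Steps 1 and 3 both bound the conditional expectation by $N/2$. This proves (10). □

**Theorem 2.** *There is $c_0>0$ such that, for all sufficiently large $n$ and $1\le d\le c_0n^{3/2}$,*

$$\Gamma_U(n,d)\ge1+\Omega\big(\min\{1,n^2/d^2\}\big).$$

*Proof.* Put $k=\max\{k_0,\lceil(6\cdot10^8d/n)^2\rceil\}$. For small $c_0$ and large $n$ we have $k\le n/3$. Take a grouped instance with $k$ *small* groups of size $\lfloor n/(3k)\rfloor$ and two *hub* groups of size at least $\lfloor n/3\rfloor$. Let

$$M=\lfloor n/(3k)\rfloor\lfloor n/3\rfloor\ge n^2/(36k).$$

Then $M\ge 2$ and $d\le10^{-8}k\sqrt M$. Let $A_i$ consist of $M$ links from small group $i$ to the first hub, and $B_i$ of $M$ links from it to the second hub. Select a fixed spanning tree inside every group, together with the random set $Y$.

A cut that splits a group contains a fixed link. Any other cut with both hubs on one side has a small group on the other side, and so contains a link of $P$. Every sample satisfies these constraints. Each remaining cut contains exactly one of $A_i,B_i$ for every $i$, so Lemma 5 applies to it.

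We have obtained a level-$d$ solution of cost at most $k+3/4$. Since $OPT\ge k+1$, the gap is at least $1+1/(4k+3)$. □

## 4 Matching Upper Bounds

In this section $T$ is an arbitrary block-cut tree. Fix a cut-vertex $v$, and divide the components of $T-v$ into $k\ge2$ nonempty *parts*. Let $F$ be the set of links that avoid $v$ and join different parts, and let $m=|F|$. The *partition inequality* is $x(F)\ge k-1$. Feasibility of the instance implies $m\ge k-1$.

We write $g\preceq h$ if $h-g$ agrees on all 0/1 vectors with a sum of squares. The degree of that sum is the *degree of the certificate*. Such inequalities may be added, and multiplied by sums of squares. For every set $F'$ of at most $m$ links, the following polynomials are sums of squares:

$$x_{F'},\qquad x(F'),\qquad m-x(F'),\qquad \binom{x(F')}j=\sum_{I\subseteq F',\,|I|=j}x_I .$$

### 4.1 Deriving the Partition Inequality

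For $0\le j\le m$, define

$$\Phi_{m,j}(t)=\prod_{i=1}^j\psi_{m/i}(t/i)^2 .$$

This is a square of degree at most $\sum_{i\le j}6\sqrt{m/i}\le12\sqrt{mj}$. It equals 1 at $t=0$, and on $[0,m]$ it is at most $\prod_{i\le j}(1+t/i)^{-2}=\binom{t+j}j^{-2}$.

Fix $1\le K\le m$. For $0\le j\le K$, write $t=s-j$ and put

$$\sigma_j(s)=\Phi_{m,K}(t)^4\prod_{i=1}^{K-j}(1-t/i)^2,\qquad \chi_j(s)=\binom sj\sigma_j(s).$$

These polynomials have degree $O(\sqrt{mK})$. On the integers $0,\dots,K$, the polynomial $\chi_j$ is the indicator of $s=j$. For real $s\in[K+1,m]$, both $\binom sj$ and $|\prod_{i\le K-j}(1-t/i)|$ are at most $\binom{t+K}K$. On that interval, therefore,

$$0\le\chi_j(s)\le\binom{t+K}K^{-5}\le(1+t)^{-5},\qquad\sum_{j=0}^K\chi_j(s)\le\frac12. \tag{14}$$

**Lemma 6.** *Let $s$ be a sum of at most $m$ distinct binary variables, and let $h$ be a univariate polynomial.*

1. *Let $K\ge0$. If $h$ vanishes at $0,\dots,K$ and $h\ge0$ on the real interval $[K+1,m]$, then $h(s)\succeq0$, with a certificate of degree $O(\deg h)$.*
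2. *Let $1\le K\le m$. If $0\le h(i)\le2H$ for $i=0,\dots,K$ and $h\ge H$ on $[K+1,m]$, then $h(s)\succeq0$, with a certificate of degree $O(\deg h+\sqrt{mK})$.*

*Proof.* In the first statement, write $h=\binom s{K+1}h_1$. If $m\le K+1$, then $h(s)$ is a nonnegative multiple of $\binom s{K+1}$ on 0/1 vectors. Otherwise apply the Markov–Lukács theorem to $h_1$ on $[K+1,m]$, and use

$$\binom s{K+1}(s-K-1)=(K+2)\binom s{K+2}.$$

For the second statement, (14) shows that the first applies to $h-\sum_{j\le K}h(j)\chi_j$. The subtracted terms are sums of squares. □

**Theorem 3.** *There is an absolute constant $C$ such that every level-$d$ solution of* UCut *with $d\ge C\sqrt{mk}$ satisfies $L[x(F)]\ge k-1$.*

*Proof.* Put $K=k-1$ and $s=x(F)$. A set $I\subseteq F$ of size $j<K$ does not connect the parts. Hence some constraint (1) has its support $F'$ inside $F\setminus I$, and

$$L\big[x_I\sigma_j(s)(s-j-1)\big]=L\big[x_I\sigma_j(s)(x(F\setminus I)-1)\big]\ge L\big[x_I\sigma_j(s)(x(F')-1)\big]\ge0 .$$

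Summing over $I$ gives $L[(s-j-1)\chi_j(s)]\ge0$. Now consider

$$h(s)=s-K-\sum_{j<K}(K-j)(s-j-1)\chi_j(s).$$

It vanishes at $0,\dots,K$. On $[K+1,m]$, inequality (14) bounds the $j$-th summand by $(K-j+2)^{-3}$, so $h\ge0$ there. Lemma 6 gives $L[h(s)]\ge0$, and hence $L[s]\ge K$. □

### 4.2 Approximating the Partition Inequality

**Theorem 4.** *There is an absolute constant $C$ such that, for every integer $K$ with $3\le K<k$, every level-$d$ solution of* UCut *with $d\ge C\sqrt{mK}$ satisfies $L[x(F)]\ge(1-2/K)k$.*

The proof imitates a combinatorial argument. Give each tree component with $j<K$ nodes the weight $1-j/K$, and insert the selected edges one at a time. The total weight starts at $k(1-1/K)$, ends at 0, and drops by at most 1 in each step.

*Proof.* View the parts as the nodes of a multigraph with edge set $F=\{1,\dots,m\}$. Let $m_u\ge1$ be the degree of node $u$.

*Step 1: approximate indicators of components.* Put $Q=\chi_0^2$, $\eta=2^{-8K}$ and $\theta=64^K\eta=4^{-K}$. For $t\ge K+1$ we have $\binom{t+K}K\ge\max\{t,2^K\}$. So (14) gives $tQ(t)\le2^{-9K}$ on $[K+1,m]$. If $t$ is a sum of at most $m$ distinct variables, Lemma 6 yields

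$$0\preceq Q(t)\preceq1,\qquad tQ(t)\preceq\eta,\qquad1-Q(t)\preceq t .$$

The last inequality uses the first part of the lemma with the single zero $t=0$. In the same way, $0\preceq1-\Phi_{m_u,j}(t)\preceq t$ if $t$ has at most $m_u$ terms.

Fix a time $r\in\{0,\dots,m\}$, and consider only the edges $1,\dots,r$. A *piece* $\gamma$ is a subtree with fewer than $K$ nodes, possibly a single node. Let $I_\gamma$ be its edge set, $|\gamma|$ its number of nodes, and $w_\gamma=1-|\gamma|/K$.

Let $t_\gamma$ be the sum of the variables of those edges outside $I_\gamma$ that touch $\gamma$. Let $t_{\gamma,u}$ be the same sum over edges incident with $u$. Define

$$W_\gamma=x_{I_\gamma}\prod_{u\in\gamma}\Phi_{m_u,\deg_\gamma u}(t_{\gamma,u}),\qquad G_\gamma=W_\gamma\,Q(t_\gamma).$$

By Cauchy–Schwarz,

$$\sum_{u\in\gamma}\sqrt{m_u(1+\deg_\gamma u)}\le\sqrt{6mK}, \tag{15}$$

so these polynomials have degree $O(\sqrt{mK})$. Write $G_\gamma=x_{I_\gamma}Z_\gamma$, where $Z_\gamma$ is the product of the $\Phi$-factors and $Q(t_\gamma)$. Factors with $0\preceq f_i\preceq1$ satisfy $0\preceq1-\prod_i f_i\preceq\sum_i(1-f_i)$. Hence

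$$0\preceq1-Z_\gamma\preceq3t_\gamma,\qquad0\preceq G_\gamma\preceq W_\gamma\preceq x_{I_\gamma},\qquad t_\gamma G_\gamma\preceq\eta W_\gamma . \tag{16}$$

*Step 2: summing over pieces.* We claim that, for every node $u$,

$$\sum_{\gamma\ni u}W_\gamma\preceq8^K. \tag{17}$$

Root each piece at $u$, and order children by edge number. There are at most $4^K$ resulting ordered shapes. Fix one, and embed it by choosing the set of child edges of one vertex at a time, parents first, keeping all image nodes distinct.

Suppose the current vertex has $j'$ children and degree $j\ge j'$, and is mapped to the node $a$. We may assume $j\le m_a$, as otherwise the embedding cannot be extended. Let $s$ be the sum of the variables at $a$ other than that of its parent edge. Summing the factor of this vertex over all sets of $j'$ child edges, admissible or not, gives

$$\binom s{j'}\Phi_{m_a,j}(s-j')\preceq2 .$$

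This inequality is the second part of Lemma 6, with range $m_a$, threshold $\max\{j',1\}$ and $H=1$. The inadmissible choices contribute sums of squares. Thus each step multiplies the sum over partial embeddings by at most 2, which proves (17). Only factors at distinct nodes are ever multiplied, so the estimate (15) also bounds the degree of the certificate.

If distinct pieces $\gamma,\gamma'$ share a node, then one of them, say $\gamma'$, has an edge outside $I_\gamma$ that touches $\gamma$. By (16),

$$G_\gamma G_{\gamma'}\preceq t_\gamma G_\gamma G_{\gamma'}\preceq\eta W_\gamma W_{\gamma'}. \tag{18}$$

Put $X_u=\sum_{\gamma\ni u}G_\gamma$ and $U_u=\sum_{\gamma\ni u}w_\gamma G_\gamma$. From $G_\gamma^2\preceq G_\gamma$, (17) and (18) we get $X_u^2\preceq X_u+\theta$. Therefore

$$\bar X_u:=1+\theta-X_u\succeq(1-X_u)^2\succeq0 .$$

*Step 3: inserting an edge.* Let $\Pi_r=\sum_\gamma w_\gamma G_\gamma$ at time $r$, and let $e=r+1$ have ends $a,b$. The difference $\Pi_r-\Pi_{r+1}$ vanishes when $x_e=0$. Pieces avoiding $a$ and $b$ do not change, and the new terms of all other old pieces are sums of squares. Hence

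$$\Pi_r-\Pi_{r+1}\preceq x_e\Big(U_a+U_b-\sum_{\gamma\ni a,b}w_\gamma G_\gamma\Big)-\sum_{\beta:\,e\in I_\beta}w_\beta G_\beta . \tag{19}$$

The last sum refers to time $r+1$, and everything else on the right to time $r$.

We compare the subtracted terms with $x_e(w_\gamma+w_{\gamma'}-1)G_\gamma G_{\gamma'}$ for each pair $\gamma\ni a$, $\gamma'\ni b$.

* If $\gamma=\gamma'$, then $(2w_\gamma-1)G_\gamma^2\preceq w_\gamma G_\gamma$.
* If the pieces are distinct and share a node, (18) applies.
* If they are disjoint and have at least $K$ nodes together, the coefficient is nonpositive.
* Otherwise they form, with $e$, a new piece $\beta$ of weight $w_\gamma+w_{\gamma'}-1$. Since $t_\beta\preceq t_\gamma+t_{\gamma'}$, (16) gives
$$G_\beta\succeq x_eG_\gamma G_{\gamma'}Z_\beta\succeq x_e\big(G_\gamma G_{\gamma'}-6\eta W_\gamma W_{\gamma'}\big).$$

By (17), the errors add up to at most $6\theta x_e$. The sum of $(w_\gamma+w_{\gamma'}-1)G_\gamma G_{\gamma'}$ over all pairs is $U_aX_b+X_aU_b-X_aX_b$. So (19) gives

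$$\begin{aligned}\Pi_r-\Pi_{r+1}&\preceq x_e\big(U_a(1-X_b)+U_b(1-X_a)+X_aX_b+6\theta\big)\\&\preceq x_e\big(X_a\bar X_b+\bar X_aX_b+X_aX_b+6\theta\big)\\&\preceq x_e\big((1+\theta)^2+6\theta\big)\preceq(1+9\theta)x_e .\end{aligned} \tag{20}$$

Each product used here has a bounded number of factors from Steps 1 and 2. Thus the certificate has degree $O(\sqrt{mK})$.

*Step 4: using the cuts.* We have $\Pi_0=k(1-1/K)$. At time $m$, the sum $t_\gamma$ contains the whole cut around $\gamma$. This cut is one of the constraints (1), because $|\gamma|<k$. Hence $L[G_\gamma]\le L[t_\gamma G_\gamma]\le\eta L[W_\gamma]$, and (17) gives $L[\Pi_m]\le k\theta$. Summing (20) over $r$, we obtain

$$L[x(F)]\ge k\,\frac{1-1/K-\theta}{1+9\theta}\ge k(1-1/K-10\theta)\ge k(1-2/K).\qquad\square$$

**Corollary 1.** *For all $n\ge2$ and $d\ge1$, we have $\Gamma_U(n,d)\le1+O(\min\{1,n^2/d^2\})$. There is a constant $C_0$ such that $\Gamma_U(n,d)=1$ for $d\ge C_0n^{3/2}$.*

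*Proof.* A nonnegative vector that satisfies all partition inequalities of a graph dominates a convex combination of its spanning trees [4]. On a star, such a vector therefore costs at least $OPT$. Let $\bar x_e=L[x_e]$.

Adding the cut constraints of the parts shows that $2\bar x$ satisfies every partition inequality, so the gap is at most 2.

Let $C$ be the larger of the constants in Theorems 3 and 4, and put $K=\lfloor d^2/(Cn)^2\rfloor$. Every partition has $m\le n^2$. If $K\ge3$, apply Theorem 3 to partitions with at most $K$ parts and Theorem 4 to the others. This shows that $\bar x/(1-2/K)$ satisfies all partition inequalities. If $K\ge n$, Theorem 3 shows that $\bar x$ itself does. □

## 5 Conclusions

On stars with $n$ leaves, the worst-case gap of both cut formulations remains $2-o(1)$ after $o(n)$ Lasserre levels. For UCut on stars and $1/n\le\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ a small constant, the level needed to guarantee a gap of at most $1+\varepsilon$ is $\Theta(n/\sqrt\varepsilon)$. Exactness needs level $\Theta(n^{3/2})$. We have not tried to optimize the constants.

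These are limits of the formulations, since stars are easy instances. Adding the partition inequalities closes their gap at once, and our lower bounds do not cover formulations with an added cardinality bound or objective cutoff. The results thus favor separating partition inequalities directly over relying on generic lifting.

The lower bound of order $n^{3/2}$ is proved only for UCut. Whether orientation lowers the level needed for exactness remains open.
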